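# Nearly Unbiased Densification Is Nearly Consistent

Claude

*Autonomous unpublished manuscript*

## Abstract

Densification fills the empty bins of a One Permutation Hashing (OPH) sketch with copies of non-empty bins. [Mai et al., 2019] showed that a densification has collision probability exactly equal to the Jaccard similarity if and only if it is consistent. We ask whether tolerating a small bias makes room for essentially different routines, and show that it does not. Every densification with bias $\varepsilon$ is within $O(\sqrt\varepsilon)$ of a single consistent densification, on all inputs and independently of the sketch size $k$. The square root is optimal, and the consistent routine can be found with $O(k\log k/\varepsilon)$ calls to the biased one. More generally, after a random permutation of the universe, every hash function whose collision probability is within $\varepsilon$ of the Jaccard similarity is within $O(\sqrt\varepsilon)$ of a function of one minhash.

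## 1 INTRODUCTION

Sparse binary data, such as documents and user histories, is commonly compared by the Jaccard similarity $J(A,B)=|A\cap B|/|A\cup B|$. Minhash [Broder, 1997] represents a set by its first element in a random order. Two sets then collide with probability $J(A,B)$, which is called the *LSH property*. OPH [Li et al., 2012] obtains $k$ coordinates from one permutation but leaves some of them empty. Densification routines [Shrivastava and Li, 2014, Shrivastava, 2017, Mai et al., 2019] restore the LSH property by copying. Later variants lower the variance by hashing the source bin again [Li et al., 2019, Li and Li, 2021].

The exact LSH property leaves little freedom. [Broder and Mitzenmacher, 2001] proved that a sampling scheme with this property is equivalent to a min-wise independent family. [Mai et al., 2019, Theorem 2.3] proved that a densification has it precisely when it is *consistent*. This amounts to each bin having a priority list and copying from the first non-empty bin on the list.

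A user of a sketch, however, can tolerate a bias well below the sampling error. It is natural to ask whether this allows routines that look nothing like priority lists. The exact arguments do not settle the question. They detect an inconsistency on one pair of inputs, and the probability of that pair can be exponentially small in $k$. Work on approximate min-wise independence [Broder et al., 2000, Indyk, 2001] relaxes the distribution of the order, but assumes from the start that the hash is a minimum. We know of no earlier stability bound for either characterization. We prove:

**Theorem 1.1.** *There are absolute constants $C,c>0$ such that the following holds for $0<\varepsilon\le1$.*

1. *For every densification $D$ with bias at most $\varepsilon$, there is a consistent densification $D^*$, determined by the random choices of $D$, such that for every non-empty set $A$ and every bin $i$,*
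$$\Pr\big(D(A)_i\ne D^*(A)_i\big)\le C\sqrt\varepsilon .$$
2. *Algorithm 1 finds a consistent densification with this guarantee using $O(k\log k/\varepsilon)$ calls to $D$. Here the probability also covers the samples drawn by the algorithm.*
3. *For $k\ge12/\sqrt\varepsilon$, there is a densification with bias at most $\varepsilon$ such that, for every consistent $D^*$, the probability above is at least $c\sqrt\varepsilon$ for some $A$ and $i$.*

### 1.1 OUR CONTRIBUTIONS

Besides Theorem 1.1, we give a stability theorem for arbitrary hash functions. Such a function may inspect the whole set and need not return one of its elements.

**Theorem 1.2.** *Let $h$ be a hash on the subsets of a finite set $U$ with bias at most $\varepsilon$. There are a linear order $\sigma$ and a function $\varphi$ on $U$, both determined by $h$, such that for every non-empty $A\subseteq U$,*
$$\Pr\big(h(\pi(A))\ne\varphi(\min\nolimits_\sigma\pi(A))\big)\le C\sqrt\varepsilon ,$$
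*where $\pi$ is an independent uniformly random permutation. The bound is optimal up to the constant.*

One order serves all set sizes, and the bound does not depend on $|U|$. The function $\varphi$ is needed because hashing a minhash down to $\lceil\log_2(1/\varepsilon)\rceil$ bits, as in [Li and König, 2010], gives bias at most $\varepsilon$. The theorem also covers routines that read or rehash the contents of the bins.

### 1.2 PRELIMINARIES AND NOTATIONS

Let $U=[n]$, and let $\pi$ be a uniformly random permutation of $U$, independent of everything else. We write $\min_\sigma S$ for the first element of $S$ in the order $\sigma$. Under $\mu_q$, a set contains each element independently with probability $q$, which we call its *density*. All constants in $O(\cdot)$ are absolute.

#### 1.2.1 Hashes and Bias

A *hash* is a random function $h$ on the subsets of $U$. We reserve a special value $\bot$ for the empty set. The hash has *bias* at most $\varepsilon$ if, for all non-empty $A,B$,
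$$\big|\Pr\big(h(\pi(A))=h(\pi(B))\big)-J(A,B)\big|\le\varepsilon .$$
If this holds without $\pi$, it also holds with $\pi$.

A *labelled minhash* is a function $g(S)=\varphi(\min_\sigma S)$, with $g(\emptyset)=\bot$. It may depend on $h$. We put
$$\operatorname{err}_q(g)=\Pr\big(h(T)\ne g(T)\big),$$
where $T\sim\mu_q$ is independent of $(h,g)$.

#### 1.2.2 Densification

Split $U$ into $k$ bins of size $b=n/k$. OPH stores the smallest element of $\pi(A)$ in each bin that $\pi(A)$ meets. A *densification* $D$ keeps these values and fills every other bin with a copy of one of them. The source bin is determined by the set of non-empty bins and the random choices of $D$. We denote the result by $D(A)$.

Thus $D(A)_i=h_i(\pi(A))$ for a hash $h_i$ with $h_i(S)\in S$ for $S\neq\emptyset$. The bias of $D$ is the largest bias of the $h_i$.

#### 1.2.3 Consistency

$D$ is *consistent* if the source of a bin stays the same whenever bins other than that source are emptied. In choice theory this is property $\alpha$ [Sen, 1971]. Repeatedly emptying the chosen source produces a priority list.

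Call an order on $U$ a *bin order* if it lists whole bins one after another, each in increasing order. Then $D$ is consistent exactly when each $h_i$ equals $\min_\sigma$ for a bin order $\sigma$ that starts with bin $i$.

### 1.3 RECOVERING THE ORDER

One cannot read the order off two-element sets. The comparisons that matter for sets of size $m$ make up about a $1/m^2$ fraction of all pairs, and a hash with small bias may treat them arbitrarily.

We therefore compare whole random sets of one density, saying that a set wins if the union inherits its hash value. These comparisons are nearly transitive, so they give each set a level. The sets beyond a given level turn out to be nearly those that avoid a fixed subset of $U$, and these subsets yield an order (Section 2). Section 3 joins the orders obtained at different densities, with errors that form a convergent series.

## 2 STABILITY AT ONE DENSITY

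Throughout Sections 2 and 3, $h$ has bias at most $\varepsilon>0$. In this section we show

**Theorem 2.1.** *For every $0<q\le1/2$ there is a labelled minhash $g$, determined by $h$, with $\operatorname{err}_q(g)=O(\sqrt\varepsilon)$.*

### 2.1 LOCAL RULES

Call a tuple of random sets *symmetric* if it is independent of $h$ and its joint law is invariant under permutations of $U$. The first lemma exploits equality in the triangle inequality for LSH [Charikar, 2002].

**Lemma 2.2.** *For symmetric random sets:*

- *(a) if $A\cap B=\emptyset$, then $\Pr(A\ne\emptyset,\ h(A)=h(B))\le\varepsilon$;*
- *(b) $\Pr\big(h(A\cup B)\notin\{h(A),h(B)\}\big)\le3\varepsilon$;*
- *(c) if $A\subseteq B\subseteq B'$, then $\Pr\big(h(A)=h(B')\ne h(B)\big)\le4\varepsilon$.*

*Proof.* By symmetry it suffices to treat the images of fixed sets under $\pi$. The cases involving an empty set are immediate. Part (a) is the definition of bias.

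For (b), note that $J(A,A\cup B)+J(B,A\cup B)=1+J(A,B)$. Hence the probabilities of $h(A\cup B)=h(A)$ and $h(A\cup B)=h(B)$ add up to at least $1+J(A,B)-2\varepsilon$. The two events together imply $h(A)=h(B)$, which has probability at most $J(A,B)+\varepsilon$.

In the event of (c), either (b) fails for $B$ and $B'\setminus B$, or the disjoint sets $A$ and $B'\setminus B$ collide. ■

Iterating (b), a union of $r$ symmetric sets has the hash value of one of them, except with probability $3r\varepsilon$.

### 2.2 FAMILIES THAT AVOID A SET

For $Y\subseteq U$, let $\mathcal N(Y)=\{S:S\cap Y=\emptyset\}$. The next lemma is a form of AND testing. [Filmus et al., 2020] prove such results for densities bounded away from 0 and 1. We need arbitrarily small densities and a linear error bound, so we derive our version from the product test of [Harrow and Montanaro, 2013].

We use the following bound [Soleimanifar and Wright, 2022, Theorem 15]. Let $\psi$ be a unit vector in a finite tensor product of finite-dimensional Hilbert spaces. Let $\omega$ be the maximum of $|\langle\psi,F\rangle|^2$ over unit product vectors $F$. Let $\mathrm{SWAP}_W$ exchange a uniformly random set $W$ of factors between two copies. Then
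$$\mathrm E_W\langle\psi\otimes\psi,\ \mathrm{SWAP}_W(\psi\otimes\psi)\rangle\le\tfrac23+\tfrac13\omega^2. \tag{1}$$

**Lemma 2.3.** *Let $Q_1,Q_2\sim\mu_p$ be independent, with $0<p\le1/2$. Let $\mathcal A$ be a family containing $\emptyset$, and put $\lambda=\mu_p(\mathcal A)$. Suppose a Boolean function $H$ satisfies $H(Q_1\cup Q_2)=\mathbb 1_{\mathcal A}(Q_1)\mathbb 1_{\mathcal A}(Q_2)$ except with probability $\eta$. Then for some $Y$,*
$$\lambda\,\mu_p\big(\mathcal A\,\triangle\,\mathcal N(Y)\big)=O(\eta).$$

*Proof.* Put $\gamma=\eta/\lambda^2$. The choice $Y=U$ gives the bound $\lambda^2$, so we may assume that $\gamma$ is smaller than a suitable absolute constant.

Let $\psi=\mathbb 1_{\mathcal A}/\sqrt\lambda$ in $L^2(\mu_p)$, which is a tensor product with one factor for each $v\in U$. Exchanging coordinates between $Q_1$ and $Q_2$ preserves their joint law and their union. So the probability that the pair lies in $\mathcal A\times\mathcal A$ before the exchange and not after it is at most $\eta$. The left side of (1) is therefore at least $1-\gamma$, and $\omega^2\ge1-3\gamma$. Since $\psi\ge0$, we obtain a product $F=\prod_vf_v$ of non-negative unit vectors with $\|\psi-F\|^2\le6\gamma$.

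We round $F$ to a subcube using characteristic functions, as in the proof of the three-series theorem. Under the product measure $\nu=F^2\mu_p$, the variables $L_v=\log f_v$ are independent. Put $Z=\log\sqrt\lambda+\sum_vL_v$. For $0\le t\le1$,
$$1-\cos(tZ)\le\min(2,Z^2/2)\le3\big(1-\mathbb 1_{\mathcal A}e^{-Z}\big)^2=3(1-\psi/F)^2 .$$
Taking expectations gives $\prod_v|\mathrm E_\nu e^{\mathrm itL_v}|\ge1-18\gamma$. If $L_v'$ is an independent copy of $L_v$, it follows that
$$\sum_v\mathrm E\big[1-\cos\big(t(L_v-L_v')\big)\big]=\sum_v\big(1-|\mathrm E_\nu e^{\mathrm itL_v}|^2\big)=O(\gamma).$$
Integrate over $t$, use $1-(\sin z)/z\ge\min(z^2,1)/7$, and fix a best value $a_v$ of each $L_v'$. Then the numbers $\xi_v=\mathrm E_\nu\min\big((L_v-a_v)^2,1\big)$ have sum $O(\gamma)$.

Let $B_v=\{y\in\{0,1\}:|L_v(y)-a_v|\le1\}$. We have
$$\|f_v-e^{a_v}\mathbb 1_{B_v}\|^2=\mathrm E_\nu\big(1-\mathbb 1_{B_v}e^{a_v-L_v}\big)^2\le3\xi_v .$$
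Thus $B_v$ is non-empty, and its normalized indicator has squared inner product at least $1-3\xi_v$ with $f_v$. Multiplying over $v$, the normalized indicator $\chi$ of $\mathcal B=\prod_vB_v$ satisfies $\|F-\chi\|^2=O(\gamma)$. Hence
$$\frac{\mu_p(\mathcal A\setminus\mathcal B)}{\lambda}+\frac{\mu_p(\mathcal B\setminus\mathcal A)}{\mu_p(\mathcal B)}\le\|\psi-\chi\|^2=O(\gamma).$$
This gives $\mu_p(\mathcal B)\le2\lambda$ and $\mu_p(\mathcal A\triangle\mathcal B)=O(\gamma\lambda)$.

Finally, suppose that some $B_v=\{1\}$. Then $\Pr(H=1,\ v\in Q_1\cap Q_2)\ge(1-O(\gamma))\lambda^2$. But given the union, $v$ lies in both sets with probability at most $p/(2-p)\le1/3$. So the same probability is at most $(1+\gamma)\lambda^2/3$, a contradiction. Therefore $\mathcal B=\mathcal N(Y)$ for $Y=\{v:B_v=\{0\}\}$. ■

### 2.3 LEVELS

Choose $p\le1/2$ with $q=p(2-p)$, and let $Q_1,Q_2,Q_3\sim\mu_p$ be independent. Write $Q_I=\bigcup_{a\in I}Q_a$ and, in this subsection, $h_I=h(Q_I)$. Put $T=Q_{12}$, so that $T\sim\mu_q$. Define an asymmetric relation by
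$$S\succ S'\iff h(S\cup S')=h(S)\ne h(S').$$

We use two exceptional events, each of probability $O(\varepsilon)$.

The first is that the triple $(Q_1,Q_2,Q_3)$ is *irregular*. This means that rule (b) fails for some $Q_I,Q_{I'}$, or rule (c) fails for some $Q_I,Q_{I'},Q_{I''}$ with $I\subseteq I'\subseteq I''$.

For the second, note that given $T$, each of its elements lies outside $Q_2$ independently with probability $(1-p)/(2-p)\ge1/3$. So we can couple, element by element, three copies $(Q_1^j,Q_2^j)$ of $(Q_1,Q_2)$ with the same union $T$ such that the sets $R_j=T\setminus Q_2^j$ cover $T$. The exceptional event is that $T\ne\emptyset$ and $Q_1^j\succ Q_2^j$ holds for no $j$. To bound its probability, apply Lemma 2.2. Except with probability $O(\varepsilon)$, a non-empty $T$ has $h(T)=h(R_j)$ for some $j$. Rule (a) then gives $h(T)\ne h(Q_2^j)$, and rule (b) gives $h(T)=h(Q_1^j)$.

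Now fix $h$. Define $\delta>0$ by letting $\delta^2$ be $\varepsilon$ plus the conditional probabilities of the two events. By Jensen's inequality, $\mathrm E_h\delta=O(\sqrt\varepsilon)$. It therefore suffices to find $g$ with error $O(\delta)$, and we may assume $\delta\le1$. By the coupling, every event $E$ that is determined by $T$ and implies $T\ne\emptyset$ satisfies
$$\Pr(E)\le3\Pr(E,\ Q_1\succ Q_2)+\delta. \tag{2}$$

**Lemma 2.4.** *There is a function $\operatorname{lev}:2^U\to\{0,1,2,\dots\}$, attaining its maximum at $\emptyset$, such that*
$$\mathrm E\big|\operatorname{lev}T-\min(\operatorname{lev}Q_1,\operatorname{lev}Q_2)\big|\le\delta, \tag{3}$$
$$\Pr(Q_1\succ Q_2,\ \operatorname{lev}Q_1\ge\operatorname{lev}Q_2)\le5\delta. \tag{4}$$

*Proof.* We first show that a regular triple with $h_{12}=h_1$ satisfies
$$\mathbb 1(Q_3\succ T)=\mathbb 1(Q_3\succ Q_1)\le\mathbb 1(Q_3\succ Q_2). \tag{5}$$

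- Suppose $Q_3\succ T$, so $h_{123}=h_3\ne h_{12}$. Let $a\in\{1,2\}$. Rule (c) gives $h_{a3}=h_3$. Also $h_a\ne h_3$, since otherwise (c) would give $h_{12}=h_3$. Thus $Q_3\succ Q_a$.
- Suppose $Q_3\succ Q_1$, so $h_{13}=h_3\ne h_1=h_{12}$. By (b), $h_{123}$ is $h_1$ or $h_3$. The first option would give $h_{13}=h_1$ by (c). Thus $Q_3\succ T$.

Let $d(S)=\Pr(Q_3\succ S)$. This is at most $\Pr(Q_3\ne\emptyset)=d(\emptyset)$. Let $\rho$ be the probability of an irregular triple given $Q_1,Q_2$, so that $\mathrm E\rho\le\delta^2$. Then
$$\big|d(T)-\min(d(Q_1),d(Q_2))\big|\le\rho .$$
Indeed, this follows from (5) or its mirror image when $h_{12}\in\{h_1,h_2\}$, and otherwise $\rho=1$.

Put $\operatorname{lev}S=\lfloor d(S)/\delta+\theta\rfloor$. For $\theta$ uniform in $[0,1)$ we have $\mathrm E|\lfloor x+\theta\rfloor-\lfloor y+\theta\rfloor|=|x-y|$. So some fixed $\theta$ gives (3).

For (4), define
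$$G(Q_1,Q_2)=\Pr\nolimits_{Q_3}(Q_3\succ Q_2,\ Q_3\not\succ Q_1).$$
When $Q_1\succ Q_2$, (5) gives $d(Q_2)-d(Q_1)\ge G-\rho$. Fix $Q_2$, and let $w$ be the measure of $\mathcal W=\{S:S\succ Q_2,\ G(S,Q_2)\le2\delta\}$. Since $\succ$ is asymmetric,
$$w^2/2\le\Pr(Q_1,Q_3\in\mathcal W,\ Q_3\not\succ Q_1)\le2\delta w .$$
Hence $w\le4\delta$. Markov's inequality gives $\Pr(\rho>\delta)\le\delta$. Outside the events $Q_1\in\mathcal W$ and $\rho>\delta$, the relation $Q_1\succ Q_2$ forces $d(Q_2)-d(Q_1)>\delta$, and hence $\operatorname{lev}Q_1<\operatorname{lev}Q_2$. ■

### 2.4 THE ORDER AND THE LABELS

**Lemma 2.5.** *There is an order $\sigma$ with $\Pr\big(\min_\sigma T\in Q_2,\ h(T)\ne h(Q_2)\big)=O(\delta)$.*

*Proof.* For $0\le t<\operatorname{lev}\emptyset$, put
$$\mathcal A_t=\{S:\operatorname{lev}S>t\},\qquad\lambda_t=\mu_p(\mathcal A_t),\qquad w_t=\Pr(\operatorname{lev}Q_1=t).$$
Apply Lemma 2.3 to $\mathcal A_t$ with $H=\mathbb 1_{\mathcal A_t}$. The failure probabilities add up, over $t$, to the left side of (3). We obtain sets $Y_t$ for which $\Delta_t=\mu_p(\mathcal A_t\triangle\mathcal N(Y_t))$ satisfies
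$$\sum_t\lambda_t\Delta_t=O(\delta). \tag{6}$$
Let $\sigma$ list $Y_0$, then the new elements of $Y_1$, and so on, ending with the rest of $U$.

By regularity and (4), it suffices to bound the probability that $\min_\sigma T\in Q_2$ and $\operatorname{lev}Q_1<\operatorname{lev}Q_2$. With $t=\operatorname{lev}Q_1$, one of three cases must then occur.

- $Q_1$ misses $Y_t$. Then $Q_1\in\mathcal N(Y_t)\setminus\mathcal A_t$ and $Q_2\in\mathcal A_t$. The total probability is $O(\delta)$ by (6).
- $Q_2$ meets $Y_s$ for some $s<t$. Then $Q_1\in\mathcal A_s$ and $Q_2\in\mathcal A_s\setminus\mathcal N(Y_s)$. Summing over $s$, (6) applies again.
- $Q_2$ meets $Y_t$. This has probability at most $\sum_tw_t\min(\Delta_t,\lambda_t)$.

In the last sum, the terms with $w_t\le2\lambda_t$ are covered by (6). Call the other indices *heavy*, and let $X=\sum_{t\text{ heavy}}w_t\lambda_t$. Let $E$ be the event that $\operatorname{lev}T$ is heavy, which implies $T\ne\emptyset$.

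For heavy $t$, the smaller of $\operatorname{lev}Q_1$ and $\operatorname{lev}Q_2$ equals $t$ with probability $w_t^2+2w_t\lambda_t\ge4w_t\lambda_t$. So (3) gives $\Pr(E)\ge4X-\delta$. On the other hand, (3) and (4) give $\Pr(E,\ Q_1\succ Q_2)\le X+6\delta$. Substituting both in (2) yields $X\le20\delta$. ■

*Proof of Theorem 2.1.* Condition on $\min_\sigma T=x$ and $x\in Q_2$. The second condition does not change the law of $T$, since given any $T\ni x$ it has probability $1/(2-p)\ge1/2$. Let $m_y$ be the conditional probability that $h(T)=y$, and let $\varphi(x)$ be a most likely value. Let $\zeta_x$ be the conditional probability that $h(T)\ne h(Q_2)$.

For the elements $v$ after $x$, the pairs $(\mathbb 1(v\in Q_2),\mathbb 1(v\in T))$ are independent, each with squared correlation $(1-p)/(2-p)\le1/2$. Maximal correlation does not increase under independent products [Witsenhausen, 1975]. Hence $\operatorname{Var}\mathrm E[f(T)\mid Q_2]\le\frac12\operatorname{Var}f(T)$ for every real function $f$.

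Let $T'$ be an independent copy of $T$ given $Q_2$. Applying the last inequality to the indicator of each hash value,
$$1-2\zeta_x\le\Pr\big(h(T)=h(T')\big)\le\sum_y\Big(m_y^2+\frac{m_y-m_y^2}{2}\Big)\le\frac{1+m_{\varphi(x)}}2 .$$
Thus $1-m_{\varphi(x)}\le4\zeta_x$. Averaging over $x$, the error of $g=\varphi\circ\min_\sigma$ is at most eight times the probability in Lemma 2.5. Averaging over $h$ finishes the proof. ■

## 3 ONE ORDER FOR ALL SET SIZES

In this section we prove the upper bounds of Theorems 1.1 and 1.2. We first move an approximation to larger sets (Lemma 3.1), then join approximations across densities (Lemma 3.2), and then specialize to densification (Lemmas 3.3 and 3.4).

### 3.1 JOINING THE DENSITIES

**Lemma 3.1.** *Let $g$ be a labelled minhash, and let $S_1,\dots,S_r$ be symmetric and independent of $(h,g)$, with union $T$. Suppose that, given $T$, each of its elements lies in all the $S_j$ with probability at least $\kappa$. Then*
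$$\kappa\Pr\big(h(T)\ne g(T)\big)\le3r\varepsilon+\sum_j\Pr\big(h(S_j)\ne g(S_j)\big).$$
*In particular, $\operatorname{err}_{2q}(g)\le36\varepsilon+12\operatorname{err}_q(g)$ for $q\le1/2$.*

*Proof.* Suppose $h(T)\ne g(T)$. With conditional probability at least $\kappa$, the first element of $T$ lies in every $S_j$, so $g(S_j)=g(T)$ for all $j$. Then either $h(T)$ differs from every $h(S_j)$, or $h(S_j)\ne g(S_j)$ for some $j$. This proves the first claim.

For the second, take $T\sim\mu_{2q}$ and $r=3$. Send each element of $T$ to $S_1$ only, $S_2$ only, $S_3$ only, or all three, with equal probabilities. ■

Fix $\ell_0\in[2,4)$, and put $\ell_j=2^j\ell_0$ and $q_j=1/\ell_j$. Given labelled minhashes $g_j=\varphi_j\circ\min_{\sigma_j}$ for $j\ge0$, let $P_j$ consist of the first $\min(\lfloor\ell_j\rfloor,n)$ elements of $\sigma_j$.

The *join* of the $g_j$ is the labelled minhash built as follows. For $j=0,1,\dots$, append the elements of $P_j$ that have not yet been listed, in the order $\sigma_j$ and with the labels $\varphi_j$.

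**Lemma 3.2.** *If $\operatorname{err}_{q_j/2}(g_j)=O(\sqrt\varepsilon)$ for all $j$, then the join $g$ satisfies $\Pr\big(h(\pi(A))\ne g(\pi(A))\big)=O(\sqrt\varepsilon)$ for every $A$.*

*Proof.* Put $z_j(S)=(\min_{\sigma_j}S,\ g_j(S))$, with $z_j(\emptyset)=\bot$. Given the $g_j$, let
$$\delta_j=\Pr\nolimits_{T\sim\mu_{q_j}}\big(z_j(T)\ne z_{j+1}(T)\big).$$

*Step 1: neighbouring orders agree.* By Lemma 3.1, both $g_j$ and $g_{j+1}$ have error $O(\sqrt\varepsilon)$ at densities $q_j/2$ and $q_j$. So their values on $T\sim\mu_{q_j}$ agree except with probability $O(\sqrt\varepsilon)$.

Suppose the values agree but the two first elements differ. Split $T$ uniformly at random into disjoint sets $S_1,S_2$. With probability $1/4$, the first elements under $\sigma_j$ and $\sigma_{j+1}$ fall in $S_1$ and $S_2$ respectively, and then $g_j(S_1)=g_{j+1}(S_2)$. In that case $g_j$ errs on $S_1$, or $g_{j+1}$ errs on $S_2$, or rule (a) fails. Hence $\mathrm E\delta_j=O(\sqrt\varepsilon)$.

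*Step 2: the join is accurate at each density $q_s$.* Fix all the $g_j$. Call a set $X\subseteq P_j\cup P_{j+1}$ of size one or two a *$j$-conflict* if it meets both $P_j$ and $P_{j+1}$ and $z_j(X)\ne z_{j+1}(X)$.

Since $(1-q_j)^{\ell_j}\ge1/4$, a set of density $q_j$ meets $P_j\cup P_{j+1}$ in exactly $X$ with probability at least $q_j^{|X|}/64$. For a conflict $X$, this event makes $z_j$ and $z_{j+1}$ differ. So there are at most $64\delta_j\ell_j$ conflicts of size one and $64\delta_j\ell_j^2$ of size two.

If $x\in P_j\setminus P_{j+1}$, then $P_{j+1}\ne U$, so $|P_{j+1}\setminus P_j|\ge\ell_j/2$. Every element of $P_{j+1}\setminus P_j$ forms a conflict with $x$. Therefore $|P_j\setminus P_{j+1}|\le128\delta_j\ell_j$.

Now let $T\sim\mu_{q_s}$. If $T\neq\emptyset$, let $j^*$ be the first index for which $T$ meets $P_{j^*}$. Then $g(T)=g_{j^*}(T)$. We exclude one event for each $j$.

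- For $j<s$, exclude that $T$ contains a $j$-conflict or meets $P_j\setminus P_{j+1}$. This has probability at most $256\cdot2^{j-s}\delta_j$. Outside this event, if $T$ meets $P_j$, then it meets $P_{j+1}$ and $z_j(T)=z_{j+1}(T)$, since otherwise its two first elements would form a conflict.
- For $j\ge s$, exclude that $T$ misses $P_j$ and $z_j(T)\ne z_{j+1}(T)$. This is impossible if $P_j=U$. Otherwise $T$ misses $P_j$ with probability at most $\exp(-2^{j-s-1})$. Thinning $T$ to density $q_j$ keeps both first elements with probability at least $4^{s-j}$. At density $q_j$, the probability of disagreement given that $P_j$ is missed is at most $4\delta_j$. So the event has probability at most $4^{j-s+1}\exp(-2^{j-s-1})\,\delta_j$.

Outside these events, $z_j(T)$ is constant for $j$ between $j^*$ and $s$, so $g(T)=g_s(T)$. The coefficients of the $\delta_j$ have a bounded sum. Step 1 therefore gives $\operatorname{err}_{q_s}(g)=O(\sqrt\varepsilon)$.

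*Step 3: fixed sizes.* Let $a=|A|\ge1$, and choose $s$ with $m=q_sn\in(a/4,a/2]$. If $a=1$, a set of density $q_s$ has size one with probability at least $m4^{-m}$, and Step 2 gives the claim.

If $a\ge2$, its size lies in $[\max(2,a/16),\,a]$ with probability bounded below by an absolute constant. For large $a$ this is Chebyshev's inequality. For bounded $a$, size two has probability at least $m^24^{-m-1}$. Hence, for some size $u$ in this range, $g$ has error $O(\sqrt\varepsilon)$ on a uniformly random set of size $u$.

List $\pi(A)$ in random order. Cover the positions after the first $\lfloor u/2\rfloor$ by 32 groups, possibly overlapping, of $\lceil u/2\rceil$ positions each. Add the first $\lfloor u/2\rfloor$ positions to every group. This gives 32 uniformly random sets of size $u$ with union $\pi(A)$. Lemma 3.1 applies with $\kappa=1/48$. ■

Theorem 2.1 and Lemma 3.2 together give the upper bound in Theorem 1.2.

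### 3.2 REPAIRING A DENSIFICATION

**Lemma 3.3.** *Fix a bin $i$ and the random choices of a densification $D$, and let $0<q\le1/2$. If a labelled minhash approximates $h_i$ with error $\alpha$ at density $q$, then some bin order starting with bin $i$ has error at most $3\alpha$.*

*Proof.* Let the labelled minhash be $\varphi\circ\min_\sigma$. Given $\min_\sigma T=x$ with $\varphi(x)\ne x$, the value $\varphi(x)$ lies in $T$ with probability at most $1/2$. Since $h_i(T)\in T$, such $x$ occur with total probability at most $2\alpha$. So $\min_\sigma$ has error at most $3\alpha$.

Generate $T$ in two independent steps. First draw for each bin the content that it would have if it were non-empty. Then draw the set $N$ of non-empty bins. After the first step, sort the bins by the $\sigma$-first elements of their contents. Then $\min_\sigma T$ lies in the first bin of $N$.

The source chosen by $D$ depends only on $N$. So some outcome of the first step gives a bin order with error at most $3\alpha$. Moving bin $i$ to the front does not increase the error, because $D$ uses bin $i$ whenever it is non-empty. ■

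*Proof of Theorem 1.1, part 1.* Choose $\ell_0\in[2,4)$ so that $\ell_0/b$ is an integer power of two, possibly with negative exponent. For each $i$, Theorem 2.1 and Lemma 3.3 give bin orders $\sigma_j$ that start with bin $i$ and have error $O(\sqrt\varepsilon)$ at density $q_j/2$.

Each $P_j$ is an initial segment of bin $i$ or a union of whole bins. So the join is again a bin order starting with bin $i$. These $k$ joins define a consistent $D^*$, and Lemma 3.2 gives the bound. ■

To find the orders, it is enough to sort the bins by how often they are copied. The random choices of $D$ stay fixed throughout Algorithm 1.

**Algorithm 1** Repair

```
input:  D, ε
output: priority lists List_1, ..., List_k
 1: List_i ← (i) for every bin i
 2: for m = 2, 4, ..., 2^⌈log₂ k⌉ do
 3:     β ← 1 − (1 − 1/(2mb))^b
 4:     draw ⌈k/ε⌉ patterns, each bin non-empty independently
        with probability β, and run D on the non-empty patterns
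 5:     for every bin i do
 6:         τ ← bin i, then the other bins in decreasing order
                of how often i copied from them
 7:         append to List_i, in the order τ, those of the first
            min(m, k) bins of τ that it does not yet contain
 8: return List_1, ..., List_k
```

Suppose bins are non-empty independently with probability $\beta$. For a bin order $\sigma$, let $\sigma(y)\in\{0,\dots,k-1\}$ be the rank of bin $y$. Then $y$ is chosen with probability $\nu_\sigma(y)=\beta(1-\beta)^{\sigma(y)}$. The next lemma is a weighted form of the inequality of [Diaconis and Graham, 1977].

**Lemma 3.4.** *Two bin orders $\sigma,\tau$ choose different bins with probability at most $\|\nu_\sigma-\nu_\tau\|_1$.*

*Proof.* If $\sigma$ chooses $x$ and $\tau$ chooses $y\ne x$, then $\sigma(x)<\sigma(y)$ and $\tau(y)<\tau(x)$. This event has probability at most $\beta^2(1-\beta)^{\max(\sigma(x),\tau(y))}$. For fixed $y$, the terms with $\sigma(x)\ge\tau(y)$ add up to at most
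$$\sum_{\tau(y)\le r<\sigma(y)}\beta^2(1-\beta)^r=\big(\nu_\tau(y)-\nu_\sigma(y)\big)_+ .$$
For fixed $x$, the remaining terms likewise add up to at most $(\nu_\sigma(x)-\nu_\tau(x))_+$. Summing gives the claim. ■

*Proof of Theorem 1.1, part 2.* Round $m$ corresponds to $\ell_j=mb$ and density $q_j/2$. Fix $i$, and let $\sigma=\sigma_j$ be the order from part 1, with error $\alpha$ given the choices of $D$. Let $\nu(y)$ be the probability that $D$ takes the value of bin $i$ from bin $y$, and let $\hat\nu$ be its empirical estimate. Then $\|\nu-\nu_\sigma\|_1\le2\alpha$, and Cauchy–Schwarz gives $\mathrm E\|\nu-\hat\nu\|_1\le\sqrt\varepsilon$.

Both $\sigma$ and $\tau$ start with bin $i$. Matching two sequences in sorted order minimizes their $\ell_1$ distance, so $\|\nu_\tau-\hat\nu\|_1\le\|\nu_\sigma-\hat\nu\|_1$. Hence $\mathrm E\|\nu_\sigma-\nu_\tau\|_1\le4\alpha+2\sqrt\varepsilon$.

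By Lemma 3.4, $\tau$ has expected error $O(\sqrt\varepsilon)$ and may replace $\sigma_j$ in Lemma 3.2. The algorithm outputs the resulting join, since the indices with $\ell_j\le b$ contribute only bin $i$. ■

## 4 A MATCHING LOWER BOUND

We now prove part 3 of Theorem 1.1 and the optimality of Theorem 1.2. The construction uses many small cyclic choices. Two non-empty bins in one cycle can expose a difference from a given order, whereas three are needed to create bias. The same square root relates cyclic triangles to distance from transitivity in tournaments [Fox and Sudakov, 2008].

Let $M=\lceil\varepsilon^{-1/2}\rceil$, so that $k\ge6M$. For each $i$, list the bins cyclically starting from $i$. Group those in positions $3M+1,\dots,6M$ into $M$ consecutive triples, and let every other bin be a group by itself.

Bin $i$ copies from the first group that contains a non-empty bin. Within a triple $\{x,y,z\}$, it chooses $x$ from $\{x,y\}$, $y$ from $\{y,z\}$, $z$ from $\{z,x\}$, and $x$ when all three are non-empty.

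**Lemma 4.1.** *This densification has bias at most $\varepsilon$.*

*Proof.* Let $v=h_i(\pi(A\cup B))$. Since $v$ is an element of $\pi(A\cup B)$ determined by that set, it lies in $\pi(A\cap B)$ with probability $J(A,B)$.

Suppose the first occupied group for $A\cup B$ has at most two non-empty bins. Then every subset of $\pi(A\cup B)$ that contains $v$ also chooses $v$. So $A$ and $B$ collide exactly when $v\in\pi(A\cap B)$.

Otherwise, some triple is fully occupied while the $r\ge3M$ bins before it are empty. By symmetry among these $r+3$ bins, this has probability at most $\binom{r+3}{3}^{-1}\le6/(3M)^3$ for each triple. The total is less than $1/M^2\le\varepsilon$. ■

**Lemma 4.2.** *For every $i$ and every labelled minhash $g$, possibly random, there is a set $A$ with $\Pr\big(h_i(\pi(A))\ne g(\pi(A))\big)\ge\sqrt\varepsilon/864$.*

*Proof.* Choose $q$ so that each bin is non-empty with probability $\beta=1/(6M)$. Any bin order disagrees with the cyclic rule on some pair in each triple. It errs whenever that pair forms exactly the non-empty bins among the first $6M$. Its error at density $q$ is therefore at least
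$$M\beta^2(1-\beta)^{6M}\ge\frac1{144M}.$$
By Lemma 3.3, $\operatorname{err}_q(g)\ge1/(432M)\ge\sqrt\varepsilon/864$. Since $\mu_q$ is a mixture of uniform distributions on sets of fixed size, some size attains this bound. ■

Each coordinate of a consistent densification is a labelled minhash. So Lemmas 4.1 and 4.2 complete the proofs of Theorems 1.1 and 1.2.

## 5 DISCUSSION

Theorem 1.2 shows that small bias forces approximate mergeability. However a hash is computed, its value on $\pi(A)$ can be recovered with probability $1-O(\sqrt\varepsilon)$ from the single element $\min_\sigma\pi(A)$. That element can be maintained in one pass and combined across unions.

The results have two limitations. First, the constants are large, and the repaired routine is given by $k$ explicit lists. We do not know whether it can always be made as fast and compact as the original routine. Second, Theorem 1.2 uses the random permutation $\pi$, which OPH supplies in any case. For a hash with small bias on all pairs of unpermuted sets, it gives closeness on a random set of each size. Whether closeness also holds on every fixed set remains open.

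## References

[Broder, 1997] Broder, A. Z. (1997). On the resemblance and containment of documents. In *Compression and Complexity of Sequences*.

[Broder et al., 2000] Broder, A. Z., Charikar, M., Frieze, A. M., and Mitzenmacher, M. (2000). Min-wise independent permutations. *Journal of Computer and System Sciences*, 60:630–659.

[Broder and Mitzenmacher, 2001] Broder, A. Z. and Mitzenmacher, M. (2001). Completeness and robustness properties of min-wise independent permutations. *Random Structures & Algorithms*, 18.

[Charikar, 2002] Charikar, M. (2002). Similarity estimation techniques from rounding algorithms. In *STOC*.

[Diaconis and Graham, 1977] Diaconis, P. and Graham, R. L. (1977). Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society, Series B*, 39.

[Filmus et al., 2020] Filmus, Y., Lifshitz, N., Minzer, D., and Mossel, E. (2020). AND testing and robust judgement aggregation. In *STOC*. arXiv:1911.00159.

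[Fox and Sudakov, 2008] Fox, J. and Sudakov, B. (2008). Unavoidable patterns. *Journal of Combinatorial Theory, Series A*, 115.

[Harrow and Montanaro, 2013] Harrow, A. W. and Montanaro, A. (2013). Testing product states, quantum Merlin-Arthur games and tensor optimization. *Journal of the ACM*, 60.

[Indyk, 2001] Indyk, P. (2001). A small approximately min-wise independent family of hash functions. *Journal of Algorithms*, 38.

[Li and König, 2010] Li, P. and König, A. C. (2010). b-Bit minwise hashing. In *WWW*.

[Li et al., 2012] Li, P., Owen, A., and Zhang, C.-H. (2012). One permutation hashing. In *NIPS*.

[Li et al., 2019] Li, P., Li, X., and Zhang, C.-H. (2019). Re-randomized densification for one permutation hashing and bin-wise consistent weighted sampling. In *NeurIPS*.

[Li and Li, 2021] Li, X. and Li, P. (2021). C-OPH: Improving the accuracy of one permutation hashing (OPH) with circulant permutations. arXiv:2111.09544.

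[Mai et al., 2019] Mai, T., Rao, A., Kapilevich, M., Rossi, R., Abbasi-Yadkori, Y., and Sinha, R. (2019). On densification for minwise hashing. In *UAI*.

[Sen, 1971] Sen, A. K. (1971). Choice functions and revealed preference. *Review of Economic Studies*, 38.

[Shrivastava, 2017] Shrivastava, A. (2017). Optimal densification for fast and accurate minwise hashing. In *ICML*.

[Shrivastava and Li, 2014] Shrivastava, A. and Li, P. (2014). Densifying one permutation hashing via rotation for fast near neighbor search. In *ICML*.

[Soleimanifar and Wright, 2022] Soleimanifar, M. and Wright, J. (2022). Testing matrix product states. arXiv:2201.01824.

[Witsenhausen, 1975] Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28.
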